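\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{fact}[theorem]{Fact}

\DeclareMathOperator*{\E}{\mathbf{E}}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Neg}{neg}
\DeclareMathOperator{\Bin}{Bin}
\newcommand{\eps}{\epsilon}
\newcommand{\F}{\mathbb{F}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\yup}{y^{\uparrow}}
\newcommand{\ydn}{y^{\downarrow}}
\newcommand{\Hb}{\overline{H}}

\title{A no-cloning transition in Pauli error estimation}
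\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how the cost of learning the Pauli error rates of an $n$-qubit channel changes when each qubit is lost, at a known location, with probability~$\nu$. Flammia and O'Donnell showed that for $\nu\le 1/4$, unentangled probes achieve precision $\eps$ in $\ell_\infty$ with $O(1/\eps^2)\log(n/\eps)$ channel uses. We show that $1/4$ is the exact limit for such probes. We also show that entangling the probed qubits in small blocks, with no ancillas, gives the same bound for every $\nu<1/2$.

Our main result is that the benefit of entanglement then disappears all at once. For $\nu>1/2$ and large~$n$, every ancilla-free algorithm needs $(1/\eps)^{(1+2\nu)/(1-\nu)}$ uses up to logarithmic factors, and unentangled probes already achieve this. Thus the optimal exponent jumps from $2$ to $4$ at $\nu=1/2$. The proof rests on a monogamy theorem: for every state, a random marginal on noticeably fewer than half the qubits stays nearly positive under randomly placed spin flips.
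\end{abstract}

\section{Introduction}

Noise in a quantum device is commonly described by a \emph{Pauli channel},
\[
 \rho\mapsto\sum_{C\in\{0,1,2,3\}^n}p(C)\,\sigma_C\rho\sigma_C^\dagger ,
\]
and \emph{Pauli error estimation} is the task of learning the distribution $p$ to precision $\eps$ in~$\ell_\infty$. Flammia and O'Donnell~\cite{FO21} solved this task with $\widetilde O(1/\eps^2)$ unentangled probes, so entanglement can save at most a logarithmic factor. Their algorithm also tolerates heralded failures of its one-qubit measurements at any rate $\nu\le\frac14$. For an unentangled probe, such a failure is the same as the heralded loss of the qubit.

The number $\frac14$ arises as follows. An error goes unseen if its qubit is lost. It also goes unseen if it commutes with the Pauli operator used to probe that qubit, which happens one time in three. The total probability of missing it is
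\begin{equation}\label{eq:r}
 r=\nu+\frac{1-\nu}{3}=\frac{1+2\nu}{3},
\end{equation}
and the algorithm needs $r\le\frac12$. So the one-in-three blind spot, harmless on its own, matters once qubits are lost. Can it be removed by entangling the probed qubits with one another?

We show that it can be removed entirely when $\nu<\frac12$, and not at all when $\nu>\frac12$. Our first result is the algorithm.

\begin{theorem}\label{thm:upper}
Fix $0\le\nu<\frac12$. There are a constant $K$ and an ancilla-free algorithm with the following behavior, given $0<\delta,\eps<\frac12$ and a Pauli channel on $n\ge K\log(1/\eps)$ qubits with loss rate~$\nu$.
\begin{itemize}
\item It uses the channel $m=O(1/\eps^2)\cdot\log(\frac{n}{\eps\delta})$ times.
\item Each input is a product of random stabilizer states on blocks of $O(\log(1/\eps))$ qubits.
\item On each output it measures the stabilizers that avoid the lost qubits.
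\item After $\mathrm{poly}(mn/\eps)$ classical time it returns a hypothesis $\widehat p$ with at most $4/\eps$ nonzero entries.
\end{itemize}
With probability at least $1-\delta$, we have $\|\widehat p-p\|_\infty\le\eps$.
\end{theorem}

Our main result is the lower bound. It allows arbitrary input states, arbitrary measurements, adaptivity, and feeding outputs back into the channel.

\begin{theorem}\label{thm:lower}
Fix $\frac12<\nu<1$ and $\zeta>0$, and put $\kappa=\frac{1+2\nu}{1-\nu}$. There is a constant $K$ such that the following holds for all small enough~$\eps$. Suppose an ancilla-free algorithm makes $m$ uses of an unknown Pauli channel with loss rate $\nu$, and estimates $p(0^n)$ to within $\eps$ with probability at least~$\frac23$.
\begin{itemize}
\item If $n\ge(1/\eps)^K$, then $m\ge(1/\eps)^{\kappa-\zeta}$.
\item If $n\ge\exp(K\ln^2(1/\eps))$, then $m=\Omega\bigl((\eps\ln(1/\eps))^{-\kappa}\bigr)$.
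\end{itemize}
For algorithms with unentangled probes, the same bounds hold for every $\frac14<\nu<1$.
\end{theorem}

Together with the known bounds recalled in \S\ref{sec:model}, these theorems determine the sample complexity for large $n$ and every $\nu\ne\frac12$, up to factors polylogarithmic in $n/\eps$. The exponent of $1/\eps$ is as follows.
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|ccc}
 &\text{unentangled probes}&\text{ancilla-free}&\text{lossless ancillas}\\ \hline
0\le\nu\le\frac14&2&2&2\\
\frac14<\nu<\frac12&\frac{1+2\nu}{1-\nu}&2&2\\
\frac12<\nu<1&\frac{1+2\nu}{1-\nu}&\frac{1+2\nu}{1-\nu}&\frac{2\nu}{1-\nu}
\end{array}
\]
The outer columns are continuous in~$\nu$. The middle column switches from one to the other at the no-cloning point $\nu=\frac12$, where it jumps from $2$ to~$4$.

Behind the jump is a statement about all quantum states. Let $\Theta_j(X)=I_j\otimes\Tr_jX-X$ be the \emph{spin flip} on qubit $j$, and let $\Theta_J=\prod_{j\in J}\Theta_j$. The spin flip is a partial transpose followed by conjugation with $\sigma_2$. It takes product states to states, but it can give an entangled state negative eigenvalues. Write $\Neg(X)$ for the total magnitude of the negative eigenvalues of~$X$.

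\begin{theorem}\label{thm:flip}
Fix $0<\gamma<\frac14$. Let $\rho$ be any $n$-qubit state, let $n^{1/3}\le u\le(\frac12-\gamma)n$, and let $U$ be a uniformly random set of $u$ qubits. Then for all $0\le k\le u$,
\[
 \E_U\ \Neg\Bigl(\avg_{J\subseteq U,\ |J|=k}\Theta_J(\rho_U)\Bigr)=O\bigl(33^k\,n^{-1/32}\bigr),
\]
where the implied constant depends only on~$\gamma$.
\end{theorem}

The fraction $\frac12$ is best possible, already for $k=1$ (Remark~\ref{rem:sharp}).

\subsection{Techniques}

The algorithm of \cite{FO21} reduces Pauli error estimation to Population Recovery for the $Z$-channel with crossover probability~$r$. For Theorem~\ref{thm:upper} we keep this plan, and use small random codes to lower the crossover probability to~$\nu$.

For Theorem~\ref{thm:lower} we reverse the reduction. A uniformly random nontrivial Pauli error on qubit $j$ acts as $\frac13\id+\frac23\Theta_j$. If spin flips produced legitimate states, one error in three would have no effect, and any probe could be imitated using a $Z$-channel sample. Theorem~\ref{thm:flip} says that this is nearly so. To prove it, we show that the square roots of the marginals of any state approximately satisfy an eigenvalue equation. The symmetry between a set of qubits and a disjoint set of equal size then bounds the eigenvalues from below.

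\subsection{Previous and related work}

Population Recovery originates in \cite{DRWY12}. Its optimal exponent under erasures was found by Polyanskiy, Suresh, and Wu~\cite{PSW17}; see also~\cite{DOS20}. The upper bounds in the first column of our table were noted in \cite[\S6.2]{FO21}. The last column follows directly from~\cite{PSW17}, and our hard distributions are a variant of the ones there. O'Donnell and Sharma~\cite{OS25} treat unentangled probes with \emph{unheralded} preparation and measurement noise.

For learning the \emph{eigenvalues} of a Pauli channel, ancillas give an exponential advantage~\cite{CZSJ22,COZHJ24}, and we use the ancilla-free model of that literature. The closest work we know on loss is by Chen et al.~\cite{Chen26}. They show that an exponential advantage in identifying a hidden Pauli operator survives any ancilla loss rate below~$1$. In their model the probed qubits are never lost. Their non-stabilizer probes outperform all stabilizer codes, which is one reason to want a lower bound covering all states. Kang, Jeon, and Oh~\cite{KJO26} prove lower bounds for Pauli channel learning when the probes are assumed to satisfy the reduction criterion~\cite{HH99}. For one qubit this criterion is positivity under $\Theta_j$. Theorem~\ref{thm:flip} derives an averaged form of it from loss alone.

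The erasure channel has no quantum capacity for $\nu\ge\frac12$~\cite{BDS97}, and the strong converse was recently proved in~\cite{KBKBW26}. Such results do not make the surviving qubits unentangled: if the input consists of Bell pairs, a constant fraction of them survive. For the same reason, the product approximations supplied by de~Finetti theorems~\cite{BH16} cannot hold for marginals of linear size.

Three ingredients of our proof have precedents. Averaging a monotone quantity over the size of a random set is the ``pinning'' idea of~\cite{Mon08,RT12,BH16}. Lemma~\ref{lem:add} is a stability estimate for data processing, of the kind proved by Carlen and Vershynina~\cite{CV20}. The first step of Lemma~\ref{lem:post} is a qubit analogue of Wilde's variance bound for a balanced beam splitter~\cite{Wil26}.

\section{Notation}

\begin{notation}
We identify $\{0,1,2,3\}^n$ with $\F_2^{2n}$, so that $\sigma_A\sigma_B$ equals $\sigma_{A\oplus B}$ up to a phase. The symplectic product $\la A,C\ra$ is $0$ if $\sigma_A$ and $\sigma_C$ commute, and $1$ otherwise. The \emph{weight} of $C$ is the number of $j$ with $C_j\ne0$. The string $C_U$ agrees with $C$ on $U$ and is $0$ elsewhere.
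\end{notation}

\begin{notation}
We write $Vj$ for $V\cup\{j\}$, $\rho_V$ for the marginal of $\rho$ on $V$, and $\avg$ for a uniform average. Von Neumann entropy $S$ is measured in nats. Implied constants may depend on $\nu$, $\gamma$, and~$\zeta$.
\end{notation}

\begin{fact}\label{fact:neg}
For Hermitian $X$, the quantity $\Neg(X)$ is the trace-norm distance from $X$ to the positive semidefinite cone. Hence it is convex and continuous, and it does not increase under channels. If $\Tr X=1$, the normalized positive part of $X$ is a state within $2\Neg(X)$ of~$X$.
\end{fact}

\begin{fact}\label{fact:third}
Let $\cN_j$ be the channel applying one of $\sigma_1,\sigma_2,\sigma_3$ to qubit $j$, uniformly at random. Then $\cN_j=\frac13\id+\frac23\Theta_j$. Indeed, on qubit $j$ both sides fix $\sigma_0$ and multiply the other Pauli matrices by~$-\frac13$.
\end{fact}

\section{Learning a lossy Pauli channel}\label{sec:model}

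As in \cite{FO21}, we call the learner Alice and the channel's operator Charlie.

\begin{definition}
In one \emph{use} of the channel with loss rate $\nu$, Alice hands Charlie $n$ qubits. He draws $C\sim p$ and applies~$\sigma_C$. He then forms a set $U$ by including each qubit independently with probability $1-\nu$. He announces $U$ and returns only those qubits.
\end{definition}

\begin{definition}
Alice is \emph{ancilla-free} if she holds no quantum memory while the channel acts. Between uses she may replace lost qubits and apply any quantum instrument, chosen according to her classical record. She has \emph{unentangled probes} if, in addition, every input is a freshly prepared product state.
\end{definition}

We rely on the following classical result.

\begin{fact}[{\cite[Thm.~1, Rem.~8]{PSW17}}]\label{fact:psw}
Suppose each bit of each sample from a distribution on $\{0,1\}^n$ is erased independently with probability $r<1$. The probability of $0^n$ can be estimated to within $\eps$, with confidence $1-\delta$, from $O(\eps^{-\max\{2,\,2r/(1-r)\}})\log(1/\delta)$ samples. The estimator uses only the number of $1$'s in each sample. This is optimal up to logarithmic factors once $n\ge\mathrm{poly}(1/\eps)$.
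\end{fact}

The unentangled probes of \cite{FO21} have the following property. For any target $B$, Alice can turn her readout into the indicator string of $\{j:C_j\ne B_j\}$, with each $1$ independently changed to $0$ with the probability $r$ of~\eqref{eq:r}. Fact~\ref{fact:psw} then lets her estimate $p(B)$, and the branch-and-prune search of \cite[\S4.2]{FO21} recovers all of~$p$. Since $2r/(1-r)=(1+2\nu)/(1-\nu)$, this gives the upper bounds in the first column of the table.

With lossless ancillas, superdense coding reveals $(U,C_U)$. Conversely, anyone who knows $(U,C_U)$ can play Charlie's part. So in that model the problem is exactly Population Recovery with erasure probability $\nu$. This gives the last column, as well as the lower bound $\Omega(1/\eps^2)$ in every cell.

\section{Loss rates below one half}\label{sec:upper}

\paragraph{Idea of the algorithm.}
If well over half of a random stabilizer state survives, so do many of its stabilizers. They identify any low-weight error on the surviving qubits. They may fail to identify high-weight errors, but the Population Recovery estimator gives those errors exponentially small coefficients anyway.

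\subsection{Individual Recovery on a block}

On a block of $b$ qubits, Alice picks a uniformly random $b$-dimensional isotropic subspace $L\subseteq\F_2^{2b}$. She prepares a joint eigenstate of $\{\sigma_A:A\in L\}$. Let $L_U$ consist of the elements of $L$ supported in~$U$. By measuring these, she learns the \emph{syndrome} of $C_U$, meaning the linear map $A\mapsto\la A,C_U\ra$ on~$L_U$.

\begin{fact}\label{fact:syn}
Fix $U$. A nonzero string $E$ supported in $U$ has zero syndrome with probability at most $2^{b-2|U|}$.
\end{fact}
\begin{proof}
Since $L^\perp=L$, the syndrome vanishes exactly when $E\oplus F\in L$ for some $F$ supported outside~$U$. There are $4^{b-|U|}$ such $F$. Each nonzero string lies in $L$ with probability $1/(2^b+1)$.
\end{proof}

\begin{lemma}\label{lem:block}
Fix $\nu<\frac12$. There is $c>0$ such that, for any target $B\in\{0,1,2,3\}^b$, Alice can compute from her readout a number $Z\in[-1,1]$ with the following property. If Charlie's error on the block is $C=B$, then $Z=1$. For any fixed $C\ne B$, we have $|\E Z|\le6\cdot2^{-cb}$.
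\end{lemma}
\begin{proof}
By linearity Alice knows the syndrome of $(B\oplus C)_U$. She finds, by exhaustive search, the least weight $\widehat k$ of a string supported in $U$ with this syndrome. She sets $Z=(-\beta)^{\widehat k}$, where $\beta=\nu/(1-\nu)<1$. If $C=B$ then $\widehat k=0$.

Suppose $B\oplus C$ has weight $w\ge1$, and let $k\ge\widehat k$ be the weight of $(B\oplus C)_U$. Then
\[
 \E(-\beta)^k=\bigl(\nu-(1-\nu)\beta\bigr)^w=0 .
\]
Put $g=(1-2\nu)/4$, and choose a constant $z>0$ so that at most $2^{gb}$ strings have weight below~$zb$. Except with probability $e^{-2g^2b}$, we have $|U|\ge(\frac12+g)b$. Given this, Fact~\ref{fact:syn} shows that except with probability $2^{-gb}$, no other string supported in $U$ of weight below $zb$ shares the syndrome of $(B\oplus C)_U$. In that case either $\widehat k=k$, or both are at least~$zb$. Hence $|\E Z|\le2(e^{-2g^2b}+2^{-gb}+\beta^{zb})$.
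\end{proof}

\subsection{Population Recovery}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Choose $b=O(\log(1/\eps))$ with $6\cdot2^{-cb}\le\eps/8$. Split the qubits into blocks with sizes in $[b,2b)$, and probe the blocks independently. A \emph{prefix} is an assignment of Pauli symbols to the first several blocks. Given $C$, the corresponding numbers $Z$ are independent. So the mean of their product is within $\eps/8$ of the probability that $C$ begins with the prefix. Alice estimates this probability by the empirical mean of the product over all $m$ uses.

She starts from the empty prefix. In each round she examines all one-block extensions of the prefixes she has kept, and keeps those with estimate at least~$\eps/2$. She aborts if more than $4/\eps$ are kept in a round. At the end she outputs the full strings kept, with their estimates.

Let $\mathcal P$ be the set of one-block extensions of prefixes having probability at least $\eps/4$. This set is not random, and $|\mathcal P|\le(4n/\eps)16^b$. By Hoeffding's inequality, with probability $1-\delta$ all estimates on $\mathcal P$ are accurate to~$\eps/4$. In that event, induction on the rounds shows that only members of $\mathcal P$ are examined, that every kept prefix has probability at least $\eps/4$, and that every prefix of probability at least $3\eps/4$ is kept. This proves correctness. The time bound holds because $2^{O(b)}=\mathrm{poly}(1/\eps)$.
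\end{proof}

\begin{remark}\label{rem:sharp}
Let $\rho$ be a random $n$-qubit stabilizer state, and let $|U|\ge(\frac12+\gamma)n$. By Fact~\ref{fact:syn}, with high probability every $\cN_j(\rho_U)$ with $j\in U$ is orthogonal to~$\rho_U$. Since $\Theta_j=\frac32\cN_j-\frac12\id$, we then have $\Neg(\avg_j\Theta_j(\rho_U))=\frac12$. So Theorem~\ref{thm:flip} fails above one half.
\end{remark}

\section{Loss rates above one half}\label{sec:lower}

Here we deduce Theorem~\ref{thm:lower} from Theorem~\ref{thm:flip}. Throughout, $r$ is given by~\eqref{eq:r}, so $\kappa=2r/(1-r)$.

\subsection{Imitating Charlie with a $Z$-channel}

\begin{definition}
Let $\pi$ be a distribution on weights. To draw from $p_\pi$, draw $w\sim\pi$ and then a uniformly random string of weight~$w$. To draw from $\pi^{(r)}$, draw $w\sim\pi$ and output a sample of $\Bin(w,1-r)$.
\end{definition}

\begin{lemma}\label{lem:sim}
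Fix $\frac12<\nu<1$. For every input state $\rho$ and every $D\le n$, there are output states $\omega_0,\dots,\omega_D$ with the following property. For every $\pi$ on $\{0,\dots,D\}$, Charlie's output under $p_\pi$ (including the label $U$) is within
\[
 \eta=O\bigl(33^Dn^{-1/32}\bigr)
\]
of $\sum_k\pi^{(r)}(k)\,\omega_k$ in trace norm. If $\rho$ is a product state, this holds for any fixed $0<\nu<1$.
\end{lemma}
\begin{proof}
We may assume $D\le\ln n$, and that $\pi$ is concentrated on one weight~$w$. Given $U$, the number $\ell$ of errors inside $U$ is hypergeometric. Its law is within $w^2/n+w\bigl||U|/n-(1-\nu)\bigr|$ of $\Bin(w,1-\nu)$ in total variation. So at a cost of $O(D^2/\sqrt n)$ we may take $\ell\sim\Bin(w,1-\nu)$, independent of~$U$.

Given $U$ and $\ell$, the state returned is the average of $(\prod_{j\in J}\cN_j)(\rho_U)$ over all $J\subseteq U$ of size~$\ell$. By Fact~\ref{fact:third} it equals
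\[
 \E_{k\sim\Bin(\ell,2/3)}X_{U,k},\qquad\text{where }X_{U,k}=\avg_{J\subseteq U,\ |J|=k}\Theta_J(\rho_U).
\]
The overall law of $k$ is $\Bin(w,\frac23(1-\nu))=\Bin(w,1-r)$.

Let $\omega_k$ consist of a random label $U$, drawn as Charlie draws it, together with the normalized positive part of~$X_{U,k}$. (In the exponentially unlikely case $|U|<D$, use any state.) For product $\rho$, each $X_{U,k}$ is already a state. For general $\rho$, put $\gamma=(\nu-\frac12)/2$. Then $n^{1/3}\le|U|\le(\frac12-\gamma)n$ except with probability $e^{-\Omega(n)}$, so Theorem~\ref{thm:flip} and Fact~\ref{fact:neg} give the claim.
\end{proof}

\begin{proposition}\label{prop:hybrid}
In the setting of Lemma~\ref{lem:sim}, consider an ancilla-free algorithm making $m$ uses (with unentangled probes if $\nu\le\frac12$). There is a classical randomized procedure that takes $m$ independent samples of $\pi^{(r)}$ and, for every $\pi$, reproduces the algorithm's output under $p_\pi$ to within total variation~$m\eta$.
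\end{proposition}
\begin{proof}
Replace the uses by imitations one at a time, starting with the first. Suppose $t-1$ uses have been replaced, and condition on their samples $k_1,\dots,k_{t-1}$ and on Alice's record. Her next input is then a definite state $\rho$ that does not depend on~$\pi$. Draw $k_t\sim\pi^{(r)}$, and return the state $\omega_{k_t}$ that Lemma~\ref{lem:sim} associates with~$\rho$. This changes the final output by at most~$\eta$. After $m$ replacements, the process depends on $\pi$ only through $k_1,\dots,k_m$.
\end{proof}

\subsection{Two hard channels}

The next lemma uses the complex-analytic method of \cite{PSW17}. We include a proof because we need the weights to have geometric tails.

\begin{lemma}\label{lem:hard}
For $0<\theta,\lambda<1$ there are distributions $\pi_+,\pi_-$ on $\{0,1,2,\dots\}$ with $\pi_\pm(w)\le2(1-\theta)\theta^w$, such that
\[
 \pi_+(0)-\pi_-(0)=2\theta(1-\theta)\lambda,\qquad
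 \sum_k\Bigl(\sqrt{\pi_+^{(r)}(k)}-\sqrt{\pi_-^{(r)}(k)}\Bigr)^2\le2\Delta^2,
\]
where $\Delta=\lambda^{\theta r/(1-\theta r)}$.
\end{lemma}
\begin{proof}
The function
\[
 g(z)=\frac{\theta-z}{1-\theta z}\,\lambda^{(1+z)/(1-z)}=\sum_wg_wz^w
\]
is bounded by $1$ on the open unit disk, so its (real) coefficients lie in $[-1,1]$. Also $g(\theta)=0$ and $g_0=\theta\lambda$. Thus $\pi_\pm(w)=(1-\theta)\theta^w(1\pm g_w)$ are distributions with the stated tails and the stated gap at~$0$.

Put $a=\theta r$ and $\theta'=\theta(1-r)/(1-a)$. If $z=a+(1-a)v$ with $|v|<1$, then
\[
 \frac{1+z}{1-z}=\frac a{1-a}+\frac1{1-a}\cdot\frac{1+v}{1-v}
\]
has real part at least $a/(1-a)$. So $h(v)=g(a+(1-a)v)$ is bounded by $\Delta$ on the disk, and its coefficients satisfy $|h_k|\le\Delta$.

The generating function of $\pi_\pm^{(r)}$ is obtained from that of $\pi_\pm$ by the substitution $z\mapsto r+(1-r)z$. Since $\theta(r+(1-r)z)=a+(1-a)\theta'z$, this gives
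\[
 \pi_\pm^{(r)}(k)=(1-\theta')\theta'^k\bigl(1\pm(1-a)h_k\bigr).
\]
Finally, $(\sqrt{1+t}-\sqrt{1-t})^2\le2t^2$ for $|t|\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Apply Lemma~\ref{lem:hard} with some $\theta\ge\frac12$ and $\lambda=3\eps/(1-\theta)$, so that $\pi_+(0)-\pi_-(0)\ge3\eps$. Suppose $m\le\Delta^{-2}/200$, which in particular implies $m\le\eps^{-\kappa}$. By subadditivity of squared Hellinger distance, $m$ samples from $\pi_+^{(r)}$ and $m$ samples from $\pi_-^{(r)}$ are within total variation $\sqrt{2m}\,\Delta\le0.1$.

Now replace each weight $w$ by $\min\{w,D\}$, where $D=\lceil(\kappa\ln(1/\eps)+6)/(1-\theta)\rceil$. This leaves $\pi_\pm(0)$ unchanged, and adds at most $4m\theta^D\le0.01$ to the distance. By Proposition~\ref{prop:hybrid}, Alice's outputs on the two resulting channels are within $0.11+2m\eta$ of each other. This is less than $\frac13$ once $n\ge(1/\eps)^{K'/(1-\theta)}$, for a suitable constant $K'=K'(\nu)$. Then she cannot succeed on both channels. Hence for such $n$,
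\[
 m>\frac1{200}\Bigl(\frac{1-\theta}{3\eps}\Bigr)^{2\theta r/(1-\theta r)} .
\]
A constant $\theta$ close to $1$ gives the first bound of the theorem. The choice $\theta=1-1/\ln(1/\eps)$ makes the exponent $\kappa-O(1/\ln(1/\eps))$, which gives the second.
\end{proof}

\section{Spin flips on a random marginal}\label{sec:flip}

It remains to prove Theorem~\ref{thm:flip}. By convexity and continuity we may assume that $\rho=\ket\psi\!\bra\psi$ is a generic pure state, so that all its marginals on at most $n/2$ qubits are invertible. The quantity to be bounded is always at most~$3^k$. So we may also assume that $n$ is large and that $11^k\le n^{1/32}$.

\begin{notation}
In this section all operators act on the full $n$-qubit space, and we use the normalized trace $\tau=2^{-n}\Tr$. Put $\la X,Y\ra=\tau(X^\dagger Y)$, $\|X\|=\la X,X\ra^{1/2}$, and $\|X\|_1=\tau|X|$. The operator norm is $\|X\|_{\rm op}$. Recall that $\|XY\|_1\le\|X\|\|Y\|$.

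Let $\cE_V$ be the map that averages over conjugation by all Pauli operators supported outside~$V$. It is the orthogonal projection onto the operators acting on $V$, it commutes with multiplication by such operators, and it contracts all three norms. Define
\[
 f_V=\cE_V(2^n\rho)=2^{|V|}\rho_V\otimes I,\qquad x_V=\sqrt{f_V},\qquad G_{V,j}=x_{Vj}\,x_V^{-1}\quad(j\notin V).
\]
\end{notation}

We have $\|x_V\|=1$ and $\la x_V,x_W\ra\in[0,1]$. Since $f_V$ is an average of four conjugates of $f_{Vj}$, one of them trivial, we have $f_{Vj}\le4f_V$ and hence $\|G_{V,j}\|_{\rm op}\le2$. Also, $\cE_Vf_W=f_V$ for $V\subseteq W$, so
\begin{equation}\label{eq:iso}
 \|x_WA\|=\|x_VA\|\qquad\text{if $V\subseteq W$ and $A$ acts on $V$.}
\end{equation}

\begin{definition}
Let $N=\lfloor n^{1/3}\rfloor$, and let $s$ be a uniformly random integer in $[(\frac12-\gamma)n,(\frac12-\frac\gamma2)n]$. For $0\le t\le N$, a \emph{$t$-pair} consists of a uniformly random set $V$ of size $s$ and a uniformly random set $T$ of size $t$ disjoint from it. For a $t$-pair we write $W=V\cup T$.
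\end{definition}

We randomize $s$ in order to have the following property.

\begin{fact}\label{fact:shift}
Shifting $s$ by $t$ changes the expectation of a $[0,1]$-valued function of $s$ by $O(|t|/n)$.
\end{fact}

\paragraph{Idea of the proof.}
We will find a Hermitian operator $H_V$, acting on $V$, such that
\[
 \avg_{j\in T}x_{W\setminus j}\approx x_WH_V .
\]
One can think of $H_V^2$ as the probability that depolarizing a random qubit goes unnoticed. For a pure product state this probability is~$\frac12$. We show that $H_V^2$ is essentially at least $\frac12$ for every state. A spin flip is twice a depolarization minus the identity, so it contributes the factor $2H_V^2-I$, which is then nonnegative.

\subsection{Adding one qubit}

\begin{lemma}\label{lem:add}
If $V\subseteq W$ and $j\notin W$, then
$\|x_{Wj}-G_{V,j}x_W\|^4\le8\bigl(\la x_{Vj},x_V\ra-\la x_{Wj},x_W\ra\bigr)$.
\end{lemma}
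\begin{proof}
For $X,Y$ acting on $Vj$, define
\[
 Q(X,Y)=\tau(X^\dagger x_{Vj}Yx_V)-\tau(X^\dagger x_{Wj}Yx_W).
\]
Lieb's concavity theorem~\cite{Lie73} says that $(A,B)\mapsto\tau(X^\dagger A^{1/2}XB^{1/2})$ is jointly concave on positive semidefinite pairs. The map $\cE_{Vj}$ averages conjugations by unitaries that commute with $X$, and it sends $(f_{Wj},f_W)$ to $(f_{Vj},f_V)$. Therefore $Q(X,X)\ge0$, and $Q$ satisfies the Cauchy--Schwarz inequality.

Write $G=G_{V,j}$. Then $\|Gx_W\|^2=\tau(Gf_VG^\dagger)=1$ and $Q(G,I)=1-\la Gx_W,x_{Wj}\ra$. Moreover $Q(G,G)\le\tau(G^\dagger f_{Vj})\le2$. Hence
\[
 \|x_{Wj}-Gx_W\|^2=2\operatorname{Re}Q(G,I)\le2\sqrt{2\,Q(I,I)}.\qedhere
\]
\end{proof}

Now let $V\subseteq W$ be uniformly random of sizes $s+t$ and $s+t'$, where $0\le t\le t'\le N+1$, and let $j$ be uniform outside~$W$. The two inner products in Lemma~\ref{lem:add} have the same expectation, up to a shift of $s$ by $t'-t$. So Fact~\ref{fact:shift} and Jensen's inequality give
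\begin{equation}\label{eq:pin}
 \E\|x_{Wj}-G_{V,j}x_W\|=O\bigl(((t'-t)/n)^{1/4}\bigr).
\end{equation}

\subsection{The eigenvalue equation}

For any set $W$ of fewer than $n/2$ qubits, define two positive semidefinite operators acting on~$W$:
\[
 \ydn_W=\avg_{j\in W}x_{W\setminus j},\qquad \yup_W=\avg_{j\notin W}\cE_Wx_{Wj}.
\]
Since $(\cE_Wx_{Wj})^2\le\cE_W(x_{Wj}^2)=f_W$ and the square root is operator monotone, we have $\yup_W\le x_W$. Consequently the operator $H_W=2\int_0^\infty e^{-zx_W}\yup_We^{-zx_W}\,dz$ satisfies
\begin{equation}\label{eq:H}
 x_WH_W+H_Wx_W=2\yup_W,\qquad 0\le H_W\le I .
\end{equation}

\begin{lemma}\label{lem:squeeze}
For a $t$-pair, $\ \E\|\ydn_W-\yup_W\|^2+4\E\|\yup_W-x_WH_W\|^2=O(n^{-1/4})$.
\end{lemma}
\begin{proof}
Let $i\ne j$ be uniformly random outside $W$, and put
\[
 a=\E\la x_W,x_{Wij}\ra,\qquad b=\E\la x_{Wi},x_{Wj}\ra=\E\la\cE_Wx_{Wi},\cE_Wx_{Wj}\ra .
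\]
We will bound the first term of the lemma using $b-a$, and the second using $a-b$.

Expand $\|\ydn_W\|^2$, $\|\yup_W\|^2$, and $\la\ydn_W,\yup_W\ra$ as double averages. Diagonal terms contribute $O(1/n)$. Up to a shift of $s$ by at most $2$, the remaining terms have expectations $b$, $b$, and $a$ respectively. So Fact~\ref{fact:shift} gives
\begin{equation}\label{eq:ba}
 \E\|\yup_W\|^2=b+O(1/n),\qquad \E\|\ydn_W-\yup_W\|^2=2(b-a)+O(1/n).
\end{equation}

Next, abbreviate $x=x_W$ and $y=\yup_W$. By \eqref{eq:pin}, replacing $x_{Wij}$ with $G_{W,j}x_{Wi}$ changes $a$ by $O(n^{-1/4})$. For $i\ne j$, tracing out first $j$ and then $i$ gives
\[
 \tau(x\,G_{W,j}\,x_{Wi})=\tau\bigl(x\,(\cE_Wx_{Wj})\,x^{-1}(\cE_Wx_{Wi})\bigr).
\]
The right side has magnitude at most $2$, even for $i=j$. Averaging over $i$ and $j$, we obtain $a=\E\tau(xyx^{-1}y)+O(n^{-1/4})$.

Work in an eigenbasis of $x$, with eigenvalues~$x_\alpha$. By \eqref{eq:H}, the entries of $xH_W-y$ are $y_{\alpha\beta}(x_\alpha-x_\beta)/(x_\alpha+x_\beta)$. Since $(x_\alpha+x_\beta)^2\ge4x_\alpha x_\beta$,
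\[
 \tau(xyx^{-1}y)-\|y\|^2=2^{-n}\sum_{\alpha,\beta}|y_{\alpha\beta}|^2\,\frac{(x_\alpha-x_\beta)^2}{2x_\alpha x_\beta}\ \ge\ 2\|y-xH_W\|^2 .
\]
Thus $2\E\|y-xH_W\|^2\le a-b+O(n^{-1/4})$. Adding twice this inequality to the second equation in \eqref{eq:ba} proves the lemma.
\end{proof}

We next show that the single operator $H_V$ works for sets slightly larger than~$V$.

\begin{lemma}\label{lem:eigen}
For a $t$-pair, $\E\|\yup_W-x_WH_V\|=O(n^{-1/8})$. If $t\ge N/2$, then also
\[
 \E\Bigl\|\avg_{j\in T}x_{W\setminus j}-x_WH_V\Bigr\|=O(n^{-1/8}).
\]
\end{lemma}
\begin{proof}
Let $M=\avg_{j\notin V}\cE_VG_{V,j}=\yup_Vx_V^{-1}$. For $j\notin W$ we have $\cE_W(G_{V,j}x_W)=(\cE_VG_{V,j})x_W$. Restricting the average that defines $M$ to $j\notin W$ changes it by $O(N/n)$ in operator norm. So \eqref{eq:pin} gives $\E\|\yup_W-Mx_W\|=O(n^{-1/6})$. Taking adjoints gives the same bound for $\yup_W-x_WM^\dagger$. By \eqref{eq:iso},
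\[
 \|x_WM^\dagger-x_WH_V\|=\|x_VM^\dagger-x_VH_V\|=\|\yup_V-x_VH_V\|,
\]
which has expectation $O(n^{-1/8})$ by Lemma~\ref{lem:squeeze} with $t=0$. This proves the first claim.

Given $W$, the set $T$ is a uniformly random $t$-subset of~$W$. So $\avg_{j\in T}x_{W\setminus j}$ has mean $\ydn_W$ and mean squared deviation at most $1/t=O(n^{-1/3})$. The second claim now follows from the first and Lemma~\ref{lem:squeeze}.
\end{proof}

\subsection{Bounding the eigenvalues}

The next lemma is the no-cloning step. It uses the fact that the complement of $V$ contains a second set of the same size, with $\Omega(n)$ qubits to spare.

\begin{lemma}\label{lem:post}
There are numbers $e(V)\ge0$, with $\E e(V)=O(n^{-1/2})$, such that for every projector $P$ acting on~$V$,
\[
 \avg_{j\notin V}\Bigl\la\sqrt{Pf_{Vj}P},\sqrt{Pf_VP}\Bigr\ra\ \ge\ \frac{\tau(Pf_V)}{\sqrt2}-e(V).
\]
\end{lemma}
\begin{proof}
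\emph{Step 1: the vectors $\xi(V)=(\ln f_V)\ket\psi$ concentrate.} We write $|\cdot|$ for Euclidean length. For any set $V$ of size below $s$ and any $j\notin V$, take spectral decompositions $f_{Vj}=\sum\lambda_\alpha\Pi_\alpha$ and $f_V=\sum\mu_\beta\Pi'_\beta$. Following~\cite{NS09}, let $R$ be the random variable equal to $\lambda_\alpha/\mu_\beta$ with probability $\lambda_\alpha\tau(\Pi_\alpha\Pi'_\beta)$. Then $\E R^{-1}=1$ and $\E R=\|G_{V,j}^\dagger x_{Vj}\|^2\le4$. Therefore
\[
 |\xi(Vj)-\xi(V)|^2=\tau\bigl(f_{Vj}(\ln f_{Vj}-\ln f_V)^2\bigr)=\E\ln^2R\le\E[R+R^{-1}-2]\le3 .
\]
So exchanging one element of an $s$-set moves $\xi$ by at most $2\sqrt3$.

Fix $s$, and reveal the elements of a random $s$-set $V$ one at a time. The Doob martingale of $\xi(V)$ has orthogonal increments of length at most $2\sqrt3$, so $\E|\xi(V)-\E\xi(V)|^2\le12s$. Let $V'$ be a uniformly random $s$-set disjoint from~$V$. It has the same distribution as $V$, so $\E|\xi(V)-\xi(V')|=O(\sqrt n)$. Define
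\[
 e(V)=\frac{1+\E_{V'}|\xi(V)-\xi(V')|}{n-2s}.
\]
Since $n-2s\ge\gamma n$, we have $\E e(V)=O(n^{-1/2})$.

\emph{Step 2: entropies after postselection.} Let $q=\tau(Pf_V)$, which we may assume is positive, and let $\ket\phi=P\ket\psi/\sqrt q$. All entropies below refer to~$\phi$.

The marginal $\phi_V=P\rho_VP/q$ has the same spectrum as $\rho_V^{1/2}P\rho_V^{1/2}/q$. The latter state has nonnegative relative entropy with respect to $\rho_V$, so
\[
 qS(V)\le-\bra\psi P\ln\rho_V\ket\psi .
\]
On the other side we have $q\phi_{V'}\le\rho_{V'}$. Since the logarithm is operator monotone and $P$ commutes with $\ln\rho_{V'}$,
\[
 qS(V')\ge-\bra\psi P\ln\rho_{V'}\ket\psi+q\ln q .
\]
As $|V|=|V'|$, subtracting gives $q(S(V')-S(V))\ge-|\xi(V)-\xi(V')|-1$.

Let $Y$ be the set of $n-2s$ qubits outside $V\cup V'$. Purity of $\phi$ and strong subadditivity give
\[
 S(V')-S(V)=S(Y\mid V)\le\sum_{j\in Y}S(j\mid V).
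\]
Averaging over $V'$, we conclude that $q\avg_{j\notin V}S(j\mid V)\ge-e(V)$.

\emph{Step 3: from entropies to inner products.} Define $R$ as in Step~1, but for the state~$\phi$. Then $\E\ln R=\ln2-S(j\mid V)$. By Jensen's inequality,
\[
 \frac1q\Bigl\la\sqrt{Pf_{Vj}P},\sqrt{Pf_VP}\Bigr\ra=\E R^{-1/2}\ge\frac{e^{S(j\mid V)/2}}{\sqrt2}\ge\frac{1+S(j\mid V)/2}{\sqrt2}.
\]
Multiply by $q$, average over $j$, and apply Step~2.
\end{proof}

\begin{lemma}\label{lem:clip}
Let $\Hb_V$ be obtained from $H_V$ by raising every eigenvalue below $1/\sqrt2$ to $1/\sqrt2$. Then $\E\|x_V(\Hb_V-H_V)\|=O(n^{-1/32})$.
\end{lemma}
\begin{proof}
Write $H=H_V$. For $z\ge0$, let $P=P_z$ project onto the eigenvalues of $H$ that are at most $z$, and put $q_z=\tau(P_zf_V)$.

The Powers--St\o rmer inequality~\cite{PS70} states that $\|\sqrt A-\sqrt B\|^2\le\|A-B\|_1$ for $A,B\ge0$. For $x=x_V$ or $x=x_{Vj}$, it gives
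\[
 \bigl\|\sqrt{Px^2P}-PxP\bigr\|^2\le\|Px(I-P)xP\|_1\le\|[x,P]\|^2 .
\]
Also, by \eqref{eq:H} and because $P$ commutes with $H$,
\[
 \avg_{j\notin V}\la Px_{Vj}P,Px_VP\ra=\la P\yup_VP,Px_VP\ra=\tau\bigl(H(Px_VP)^2\bigr)\le zq_z .
\]
Combining these two bounds with Lemma~\ref{lem:post} yields
\begin{equation}\label{eq:z}
 \bigl(\tfrac1{\sqrt2}-z\bigr)q_z\le e(V)+\|[x_V,P_z]\|+\avg_{j\notin V}\|[x_{Vj},P_z]\| .
\end{equation}

We integrate \eqref{eq:z} over $0\le z\le1/\sqrt2$. The left side becomes $\frac12\|x_V(\Hb_V-H)\|^2$. For the right side, work in an eigenbasis of $H$, with eigenvalues~$h_\alpha$. Two applications of Cauchy--Schwarz give
\[
 \Bigl(\int_0^1\|[x,P_z]\|\,dz\Bigr)^2\le\int_0^1\|[x,P_z]\|^2\,dz
 =2^{-n}\sum_{\alpha,\beta}|x_{\alpha\beta}|^2\,|h_\alpha-h_\beta|\le\|[x,H]\| .
\]
Since $\yup_W$ is Hermitian, $\|[x_W,H]\|\le2\|\yup_W-x_WH\|$. By Lemma~\ref{lem:eigen} with $t=0$ and $t=1$, this has expectation $O(n^{-1/8})$ both for $W=V$ and for $W=Vj$. Hence $\E\|x_V(\Hb_V-H)\|^2=O(n^{-1/16})$.
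\end{proof}

\subsection{Several spin flips}

\begin{proof}[Proof of Theorem~\ref{thm:flip}]
Take an $N$-pair $(V,T)$ and write $\Hb=\Hb_V$, so that $\frac12I\le\Hb^2\le I$. We first treat spin flips located in~$T$. Since $\Theta_j=2\cE_{[n]\setminus j}-\id$,
\begin{equation}\label{eq:expand}
 \avg_{J\subseteq T,\ |J|=k}\Theta_J(f_W)=\sum_{\ell=0}^k\binom k\ell2^\ell(-1)^{k-\ell}\,\Phi_\ell,
 \qquad\text{where }\Phi_\ell=\avg_{J\subseteq T,\ |J|=\ell}f_{W\setminus J}.
\end{equation}

Let $j_1,\dots,j_k$ be independent and uniform in~$T$. We write $\E_{\vec\jmath}$ for the expectation over these indices alone. For $B\subseteq[k]$ put $J_B=\{j_a:a\in B\}$ and $X_B=x_{W\setminus J_B}$. Conditioned on $|J_B|$, the pair $(V,T\setminus J_B)$ is a $t$-pair with $t\ge N/2$. A further index lands in $J_B$ with probability at most $k/N$. So Lemmas~\ref{lem:eigen} and~\ref{lem:clip}, together with \eqref{eq:iso}, give
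\begin{equation}\label{eq:step}
 \E\Bigl\|\E_{j_a}X_{B\cup\{a\}}-X_B\Hb\Bigr\|\le\eta_0\quad\text{for all }a\notin B,\qquad\text{where }\eta_0=O(n^{-1/32}).
\end{equation}

We now form a Hoeffding-type decomposition. Define
\[
 Y_A=\sum_{B\subseteq A}X_B(-\Hb)^{|A\setminus B|},\qquad\text{so that}\qquad
 X_{[\ell]}=\sum_{A\subseteq[\ell]}Y_A\,\Hb^{\,\ell-|A|}.
\]
Each $Y_A$ depends only on the $j_a$ with $a\in A$. For $A\subseteq[\ell]$ we have $\|Y_A\|\le2^\ell$. For $a\in A$, pairing each $B\not\ni a$ with $B\cup\{a\}$ and using \eqref{eq:step} gives $\E\|\E_{j_a}Y_A\|\le2^\ell\eta_0$.

The operator $\Phi_\ell$ is within $\ell^2/N$ of $\E_{\vec\jmath}X_{[\ell]}X_{[\ell]}^\dagger$ in $\|\cdot\|_1$, the difference coming from repeated indices. Expand this product into $4^\ell$ terms, indexed by pairs $A,A'\subseteq[\ell]$. If $A\ne A'$, some $a$ lies in exactly one of them. Averaging over $j_a$ first shows that such a term has expected $\|\cdot\|_1$-norm at most $4^\ell\eta_0$. So, up to an error of expected norm $O(16^\ell n^{-1/32})$,
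\[
 \Phi_\ell\approx\sum_{i=0}^\ell\binom\ell i\E_{\vec\jmath}\Bigl[Y_{[i]}\,\Hb^{\,2(\ell-i)}\,Y_{[i]}^\dagger\Bigr].
\]
Substitute this into \eqref{eq:expand} and sum over $\ell$ by the binomial theorem. Up to an error of expected norm $O(33^kn^{-1/32})$,
\[
 \avg_{J\subseteq T,\ |J|=k}\Theta_J(f_W)\approx\sum_{i=0}^k\binom ki2^i\E_{\vec\jmath}\Bigl[Y_{[i]}\bigl(2\Hb^2-I\bigr)^{k-i}Y_{[i]}^\dagger\Bigr].
\]
The right side is positive semidefinite. Returning to the usual normalization, we have shown
\begin{equation}\label{eq:T}
 \E\ \Neg\Bigl(\avg_{J\subseteq T,\ |J|=k}\Theta_J(\rho_W)\Bigr)=O\bigl(33^kn^{-1/32}\bigr).
\end{equation}

Finally, let $U$ be as in the theorem. Choose a uniformly random $N$-set $T\subseteq U$. Then draw $s$, which is at least $u$, and choose a uniformly random $s$-set $V$ that contains $U\setminus T$ and is disjoint from~$T$. By symmetry $(V,T)$ is an $N$-pair. Trace out $W\setminus U$ from the operator in \eqref{eq:T}, and average over $(V,T)$ given~$U$. The result is $\avg_{J\subseteq U,\,|J|=k}\Theta_J(\rho_U)$. By Fact~\ref{fact:neg}, neither step increases the expectation of $\Neg$.
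\end{proof}

\section{Further extensions: general channels and lossy ancillas}

\subsection{General channels}

Theorem~\ref{thm:upper} also learns the Pauli error rates of an arbitrary channel, defined as those of its Pauli twirl. As in \cite[\S6.1]{FO21}, Alice applies a uniformly random Pauli operator before the channel and again after it. She can apply the second copy only on $U$, but its action on the lost qubits is irrelevant.

\subsection{Lossy ancillas}

The last column of our table assumes that the ancillas are never lost. If they are lost at the same rate as the other qubits, even a superlinear supply does not help.

\begin{proposition}\label{prop:anc}
For $\nu>\frac12$, Theorem~\ref{thm:lower} remains true if Alice has up to $n^{3/2}$ ancilla qubits, each of which is lost independently with probability $\nu$ during every use.
\end{proposition}
\begin{proof}
Pad the number of ancillas to $2\lceil n^{3/2}\rceil$, and split them uniformly at random into halves $A$ and~$A'$. Throughout \S\ref{sec:flip}, let every marginal and every map $\cE_V$ also retain $A$, and include $A$ in all expectations. The indices $i,j$ still range over the $n$ channel qubits. Every marginal used involves at most half of all the qubits, so it is generically invertible.

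Only the proof of Lemma~\ref{lem:post} changes. There we compare $V\cup A$ with $V'\cup A'$. These two sets are disjoint and identically distributed, and the remaining qubits are still the $n-2s$ channel qubits of~$Y$. The martingale now has $O(n^{3/2})$ steps, so $\E e(V)=O(n^{-1/4})$. This suffices, because Lemma~\ref{lem:clip} needs only $O(n^{-1/16})$.

Thus Theorem~\ref{thm:flip} holds for $\rho_{U\cup A}$, with the flips located in~$U$. Except with probability $e^{-\Omega(n)}$, at most half the ancillas survive a use. We may then extend the survivors at random to a half $A$, and trace out the added qubits without increasing $\Neg$. The arguments of \S\ref{sec:lower} now apply unchanged.
\end{proof}

Some limit on the number of ancillas is necessary. The single-excitation encoding of \cite{Chen26}, applied to one block of $n$ qubits, uses exponentially many lossy ancillas to preserve $n$ Bell pairs with constant probability.

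\subsection{Final remarks}

We have not treated the critical rate $\nu=\frac12$, nor determined how many lossy ancillas are needed to lower the exponent. We also made no attempt to optimize the constants in Theorem~\ref{thm:flip}, so the power $K$ in Theorem~\ref{thm:lower} is large. The algorithm needs only $O(\log(1/\eps))$ qubits, and it would be interesting to know whether the jump already occurs when $n$ is polylogarithmic in~$1/\eps$.

\end{document}
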